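\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
{\theorembodyfont{\rmfamily}
\newtheorem{definition}[theo]{Definition}
}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\bigskip}

\begin{document}

\title{On the stability of equal surplus division for cooperative games with level structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every convex game has a level structure, computable in polynomial time, for which the equal surplus division value of Hu and Li belongs to the core. Any efficient, additive and symmetric value that depends only on the unions and their worths, and that has this property, agrees with theirs on all binary level structures. For a superadditive game with a non-empty core, a suitable level structure gives every player at least half of her gain at any prescribed core allocation, and one half is optimal. For each fixed positive fraction below one half, the number of levels needed to guarantee that fraction in all such games with $n$ players is the inverse Ackermann function of $n$, up to an additive constant.
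\end{abstract}

\section{Introduction}

Equal sharing is attractive because it needs little information and seems to leave little to argue about. Its weakness is that some group of agents may do better by leaving. The equal surplus division value (Driessen and Funaki, 1991) can lie outside the core even in convex games, in which the core contains all the marginal vectors (Shapley, 1971). The classical remedy, due to Dutta and Ray (1989), gives up equal splitting and selects, in a convex game, the most equal allocation of the core.

Equal splitting can also be applied in stages. A level structure (Owen, 1977; Winter, 1989) groups the players into unions, these into larger unions, and so on. Alonso-Meijide et al.\ (2020) define egalitarian values for a single layer of unions, and Alonso-Meijide et al.\ (2024) study four such values for level structures. One of the four, the LESD$^2$-value, is due to Hu and Li (2021). It splits the surplus created by each union equally among the unions that compose it, which pass their shares down in the same way. These works are axiomatic and take the level structure as given. Alonso-Meijide et al.\ (2024) motivate their values by the avoidance of conflict, note that one of them looks unacceptable to two agents in their example, and ask when each value is appropriate.

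In this paper we let the level structure be chosen, and we ask whether equal splitting can then be made immune to secession. We obtain three answers.
\begin{itemize}
\item In every convex game some level structure puts the LESD$^2$-value in the core, and it can be found in polynomial time (Theorem \ref{thconvex}). The other three values do not have this property. An efficient, additive and symmetric value that depends only on the unions and their worths has it only if it agrees with the LESD$^2$-value on all binary structures (Theorem \ref{thunique}).
\item In every superadditive game, and for every core allocation, some binary level structure gives each player at least half of what she gains over her individual worth at that allocation. No larger constant is possible, even if we only wish to guarantee each coalition a fraction of its own surplus (Theorem \ref{thhalf}).
\item For a fixed fraction $0<c<1/2$, the number of levels needed in the worst superadditive game with $n$ players and a non-empty core is $\alpha(n)+O(1)$, where $\alpha$ is the inverse Ackermann function (Theorem \ref{thlevels}). Thus no fixed number of levels guarantees a positive fraction in all these games. In particular, a priori unions do not.
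\end{itemize}

As far as we know these questions have not been answered before. The value of Winter (1989) lies in the core of a convex game for every level structure, being an average of marginal vectors, but it uses the worths of coalitions other than the unions; see Besner (2022) on its computation. The choice of a priori unions by the players goes back to Hart and Kurz (1983), and Heitzig (2026) studies a dynamic process of nested agreements. Equal splitting in successive bilateral mergers appears in Ketchpel (1994) and in Ju et al.\ (2007). The structure that we use for convex games is known in combinatorial optimization: up to the treatment of ties, it is the principal sequence of partitions of Narayanan (1991), built from the bottom up as in Chan et al.\ (2017). What is new is that equal splitting along it yields a core allocation. Other borrowed ideas are credited where they are used.

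Section~\ref{Sec:exa} illustrates the problem and Section~\ref{Sec:model} sets up the model. Sections~\ref{Sec:convex}, \ref{Sec:bal} and~\ref{Sec:lev} prove the three results in turn, and Section~\ref{Sec:con} lists some open questions.

\section{An example}\label{Sec:exa}

We revisit the parking area of Alonso-Meijide et al.\ (2024). Owners 1 and 2 use one lift and live on the first and second floors, respectively. Owners 3, 4 and 5 use another lift; owner 3 lives on the first floor and the other two on the second. A group of owners is charged 50 euros, plus 10 euros per member, plus, for each lift it uses, 50 euros and 4 euros times the highest floor it needs. The individual fees are $(114,118,114,118,118)$, and the five owners together pay $216$.

Suppose that only owners 1 and 2 form a union. Together they pay $128$, so each saves $52$. The merger of this union with the three other owners saves $262$ more, that is, $65.5$ for each of the four parties. The resulting payments are in the first row of Table~\ref{table1}. Owners 3, 4 and 5 pay $153.5$, although on their own they would pay $138$, so they prefer to leave.

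\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Intermediate unions & 1 & 2 & 3 & 4 & 5\\ \hline
$\{1,2\}$ & 29.25 & 33.25 & 48.5 & 52.5 & 52.5\\ \hline
$\{4,5\},\{3,4,5\},\{1,2\}$ & 49.5 & 53.5 & 49.5 & 31.75 & 31.75\\ \hline
\end{tabular}
\end{center}
\caption{Equal division of the savings under two level structures}
\label{table1}
\end{table}

Now let the fees determine the unions. At each step we merge the existing parties, two or more, that save the most per party eliminated: a merger of $d$ parties is rated by its saving divided by $d-1$. Owners 4 and 5 merge first, with a rating of $108$. Next owner 3 joins them and owners 1 and 2 merge, both with a rating of $104$. The last merger has a rating of $50$. We have recovered the grouping by floors and lifts, and the payments, shown in the second row, are Proposal 5 of Alonso-Meijide et al.\ (2024). No group can improve on them. Theorem~\ref{thconvex} shows that this procedure succeeds whenever the game of savings is convex.

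\section{Stable level structures}\label{Sec:model}

Let $(N,v)$ be a TU-game, that is, a set $N$ of $n\geq2$ players and a map $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$. The game is convex if $v(S)+v(T)\leq v(S\cup T)+v(S\cap T)$ for all $S,T$, and superadditive if this holds for disjoint $S,T$. Its core consists of the $x\in\mathbb{R}^N$ with $x(N)=v(N)$ and $x(S)\geq v(S)$ for all $S$. The game is balanced if its core is non-empty, and totally balanced if all its subgames are balanced. Totally balanced games are superadditive. The unanimity game $u_E$ takes the value $1$ on the supersets of $E$ and $0$ elsewhere.

A level structure with $k\geq0$ intermediate levels is a sequence $\mathcal{L}=\{\mathcal{C}_0,\ldots,\mathcal{C}_{k+1}\}$ of partitions of $N$, each refining the next, from the partition $\mathcal{C}_0$ into singletons to $\mathcal{C}_{k+1}=\{N\}$. The members of these partitions are its \emph{unions}. Let $C_l(i)$ be the member of $\mathcal{C}_l$ that contains $i$, and $d_l(i)$ the number of members of $\mathcal{C}_{l-1}$ contained in $C_l(i)$. A value $g$ assigns a vector $g(N,v,\mathcal{L})\in\mathbb{R}^N$ to each game and level structure.

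\begin{definition}
The LESD$^2$-value (Hu and Li, 2021) is given by
\begin{equation}\label{lesd}
LESD^2_i(N,v,\mathcal{L})=v(i)+\sum_{l=1}^{k+1}\frac{v(C_l(i))-\sum_{D\in\mathcal{C}_{l-1}:\,D\subseteq C_l(i)}v(D)}{d_1(i)\cdots d_l(i)}.
\end{equation}
\end{definition}

We measure stability by the fraction of its own surplus that every coalition receives.

\begin{definition}
Let $0<c\leq1$. A vector $x$ with $x(N)=v(N)$ is \emph{$c$-stable} if
$$x(S)-\sum_{i\in S}v(i)\geq c\Big(v(S)-\sum_{i\in S}v(i)\Big)\quad\text{for all }S\subseteq N.$$
A level structure $\mathcal{L}$ is $c$-stable for $(N,v)$ if $LESD^2(N,v,\mathcal{L})$ is $c$-stable. It is \emph{stable} if it is $1$-stable, that is, if this vector belongs to the core.
\end{definition}

It is convenient to describe level structures as trees. A \emph{hierarchy} on a coalition $C$ is a family of non-empty subsets of $C$, again called unions, that includes $C$ and its singletons and in which any two members are nested or disjoint. For a union $D$ with $|D|\geq2$, let $\lfloor D\rfloor$ be the family of maximal unions strictly contained in $D$. The hierarchy is \emph{binary} if all these families have two members. Singletons have height $0$, and the height of any other union $D$ exceeds by one the largest height in $\lfloor D\rfloor$. The height of the hierarchy is that of $C$.

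The unions of a level structure with $k$ intermediate levels form a hierarchy on $N$ of height at most $k+1$. Every such hierarchy arises in this way: let $\mathcal{C}_l$ consist of the maximal unions of height at most $l$. A union that is repeated in consecutive levels adds a zero summand and a factor $1$ to (\ref{lesd}), so the LESD$^2$-value depends only on the hierarchy. We therefore apply the words binary and stable to both objects.

A \emph{block} is a coalition together with a hierarchy on it, and we denote it by the same letter as the coalition. To \emph{merge} a family $Q$ of $d$ disjoint blocks is to form the block $C=\bigcup_{D\in Q}D$ whose unions are $C$ and the unions of the blocks in $Q$. If $d=1$ nothing changes, and if $d=2$ the merger is \emph{bilateral}. The surplus of $Q$ is
$$\sigma(Q)=v\Big(\bigcup_{D\in Q}D\Big)-\sum_{D\in Q}v(D),$$
which is non-negative in a superadditive game. Every block $C$ carries weights $\mu^C\in\mathbb{R}^C$ and payoffs $x^C\in\mathbb{R}^C$. For a singleton $\{i\}$ they are $1$ and $v(i)$. For the merger above they are
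\begin{equation}\label{rec}
\mu^C_i=\frac{\mu^D_i}{d},\qquad x^C_i=x^D_i+\sigma(Q)\,\mu^C_i\qquad(i\in D\in Q).
\end{equation}
The weights are positive and add up to $1$, and $x^C(C)=v(C)$. Unfolding (\ref{rec}) shows that $x^N$ is the LESD$^2$-value.

\section{Convex games}\label{Sec:convex}

We first formalize the procedure of Section~\ref{Sec:exa}.

\begin{definition}
The \emph{cohesion} of a family $Q$ of two or more disjoint blocks is $\sigma(Q)/(|Q|-1)$. A level structure is \emph{cohesive} for $(N,v)$ if each $\mathcal{C}_{l+1}$ is obtained from $\mathcal{C}_l$ by merging one subfamily of $\mathcal{C}_l$ of maximum cohesion.
\end{definition}

The proof of the next theorem shows that a coalition holding only a part of a union has been overpaid inside that union, and by enough to cover what it may lose in later mergers. A similar accounting, along Kruskal's algorithm, underlies the obligation rules for minimum cost spanning tree problems (Tijs et al., 2006).

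\begin{theo}\label{thconvex}
Let $(N,v)$ be a convex game. Every cohesive level structure is stable. Such a structure can be found with a number of evaluations of $v$ and of arithmetic operations that is polynomial in $n$.
\end{theo}
\begin{proof}
Let $C$ be the union formed in the step from $\mathcal{C}_l$ to $\mathcal{C}_{l+1}$, and let $\lambda_C\geq0$ be the cohesion of $\lfloor C\rfloor$. By maximality,
\begin{equation}\label{max}
\sigma(Q)\leq\lambda_C(|Q|-1)\quad\text{for all non-empty }Q\subseteq\mathcal{C}_l.
\end{equation}
The same inequality holds for non-empty $Q\subseteq\mathcal{C}_{l+1}$. This is clear if $C\notin Q$. If $C\in Q$, apply (\ref{max}) to $Q'=(Q\setminus\{C\})\cup\lfloor C\rfloor$ to get
$$\sigma(Q)=\sigma(Q')-\sigma(\lfloor C\rfloor)\leq\lambda_C\big(|Q'|-|\lfloor C\rfloor|\big)=\lambda_C(|Q|-1).$$
Hence the cohesions of the successive mergers do not increase. In particular, $\lambda_D\geq\lambda_C$ for every $D\in\lfloor C\rfloor$ that is not a singleton.

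We prove by induction on $|C|$ that, for every union $C$ with $|C|\geq2$,
\begin{equation}\label{slack}
x^C(S)\geq v(S)+\lambda_C\big(1-\mu^C(S)\big)\quad\text{for all non-empty }S\subseteq C.
\end{equation}
Let $d=|\lfloor C\rfloor|$ and let $Q$ consist of the members of $\lfloor C\rfloor$ that meet $S$. For $D\in Q$,
$$x^D(S\cap D)\geq v(S\cap D)+\lambda_C\big(1-\mu^D(S\cap D)\big).$$
Indeed, this is an equality if $D$ is a singleton, and otherwise it follows from the induction hypothesis and $\lambda_D\geq\lambda_C$. By (\ref{rec}) we have $\sum_{D\in Q}\mu^D(S\cap D)=d\mu^C(S)$, and so
\begin{align}
x^C(S)&=\sum_{D\in Q}x^D(S\cap D)+\lambda_C(d-1)\mu^C(S)\nonumber\\
&\geq\sum_{D\in Q}v(S\cap D)+\lambda_C\big(|Q|-\mu^C(S)\big).\label{sum}
\end{align}
Now enlarge $S$ by adding the sets $D\in Q$ one at a time. When $D$ is added, the current set $T$ satisfies $T\cap D=S\cap D$, so convexity gives $v(T\cup D)-v(T)\geq v(D)-v(S\cap D)$. Adding these inequalities and using (\ref{max}),
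$$v(S)-\sum_{D\in Q}v(S\cap D)\leq\sigma(Q)\leq\lambda_C(|Q|-1).$$
Together with (\ref{sum}), this proves (\ref{slack}). Taking $C=N$ shows that $x^N$ is in the core.

There are at most $n-1$ mergers, and each can be found by the method of Dinkelbach (1967). For $\lambda\in\mathbb{R}$, the function $f_\lambda(Q)=\sigma(Q)-\lambda(|Q|-1)$ is supermodular on the subfamilies of $\mathcal{C}_l$. A submodular function can be minimized with polynomially many evaluations and arithmetic operations (Schrijver, 2000). Fixing each member of $\mathcal{C}_l$ in turn, we can thus maximize $f_\lambda$ over the non-empty subfamilies. Start with $Q=\mathcal{C}_l$ and let $\lambda$ be its cohesion. If the maximum of $f_\lambda$ is $0$, then $Q$ has maximum cohesion. Otherwise repeat with a maximizer $Q'$, whose cohesion is some $\lambda'>\lambda$. If the next round produces $Q''$, then $f_{\lambda'}(Q'')>0=f_{\lambda'}(Q')$ and $f_\lambda(Q'')\leq f_\lambda(Q')$, whence $|Q''|<|Q'|$. So there are at most $n$ rounds.
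\end{proof}

A cohesive structure has at most $n-2$ intermediate levels. All of them may be needed.

\begin{prop}\label{forced}
Every binary hierarchy $H$ on $N$ is the only stable hierarchy of some convex game. In particular, some convex game has no stable level structure with fewer than $n-2$ intermediate levels.
\end{prop}
\begin{proof}
List the unions of $H$ other than singletons as $E_1,\ldots,E_{n-1}$, by non-decreasing size. The game $v=\sum_j2^{-nj}u_{E_j}$ is convex. Let $H'$ be a stable hierarchy for it; one exists by Theorem~\ref{thconvex}. Under $H'$, the LESD$^2$-value of $u_E$ is $\mu^{C}$, extended by zeros, where $C$ is the smallest union of $H'$ containing $E$. Also, $\mu^C_i\geq2^{1-|C|}$ for $i\in C$, by induction from (\ref{rec}) and $d\leq2^{d-1}$.

Suppose that $E_j$ is the first set of the list not in $H'$, and split $x^N(E_j)-v(E_j)$ according to the terms of $v$. A term with index $h<j$ contributes $0$, because $E_h\in H'$ and $E_h$ is contained in $E_j$ or disjoint from it. The $j$-th term contributes at most $-2^{-nj}2^{1-n}$. The remaining terms contribute at most $\sum_{h=j+1}^{n-1}2^{-nh}<2^{-nj}2^{1-n}$. This contradicts stability, so $H\subseteq H'$. A hierarchy on $N$ has at most $n-1$ unions other than singletons, hence $H'=H$. For the last statement take $E_j=\{1,\ldots,j+1\}$.
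\end{proof}

The other three values of Alonso-Meijide et al.\ (2024) cannot always be brought into the core. In our notation, $LED_i=v(N)\mu^N_i$ and $LESD^3_i=v(i)+(v(N)-\sum_jv(j))\mu_i^N$. The LESD$^1$-value gives each $C\in\mathcal{C}_k$ the amount $v(C)+\sigma(\mathcal{C}_k)/|\mathcal{C}_k|$ and divides it according to $\mu^C$. Take the convex game $2u_{\{1\}}+u_{\{1,2\}}$ with three players, whose core allocations satisfy $x_1\geq2$ and $x_3=0$. The LED-value and the LESD$^3$-value always give player 3 a positive amount. So does the LESD$^1$-value if $C_k(1)=\{1\}$, and otherwise it gives player 1 at most $3/2$.

To see how special the LESD$^2$-value is, we use four properties that it satisfies. The first three are taken from Alonso-Meijide et al.\ (2024). The fourth expresses the economy of information that makes egalitarian values attractive.

\bigskip\noindent\textbf{Efficiency.} The components of $g(N,v,\mathcal{L})$ add up to $v(N)$.

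\bigskip\noindent\textbf{Additivity.} $g(N,v+w,\mathcal{L})=g(N,v,\mathcal{L})+g(N,w,\mathcal{L})$.

\bigskip\noindent\textbf{Symmetry among unions on each level.} Let $D,D'\in\mathcal{C}_l$ lie in the same member of $\mathcal{C}_{l+1}$, and suppose that $v(D\cup U)=v(D'\cup U)$ for every coalition $U$, possibly empty, made up of other members of $\mathcal{C}_l$. Then $D$ and $D'$ receive the same total payoff.

\bigskip\noindent\textbf{Dependence on unions.} If $\mathcal{L}$ and $\mathcal{L}'$ have the same unions, and $v$ and $w$ agree on these unions, then $g(N,v,\mathcal{L})=g(N,w,\mathcal{L}')$.

\begin{lemma}\label{sib}
Let $g$ satisfy symmetry among unions on each level and dependence on unions. If $C$ is a union and $D,D'\in\lfloor C\rfloor$ satisfy $v(D)=v(D')$, then $D$ and $D'$ receive the same total payoff.
\end{lemma}
\begin{proof}
We may assume that $D\neq D'$ and that $v$ vanishes on all coalitions other than the unions. Let $l+1$ be the first level at which $C$ appears, so that $D,D'\in\mathcal{C}_l$. If $U\neq\emptyset$ is made up of other members of $\mathcal{C}_l$, then neither $D\cup U$ nor $D'\cup U$ is a union, because a union that strictly contains $D$ or $D'$ contains $C$. Both coalitions have worth $0$, and symmetry applies.
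\end{proof}

\begin{theo}\label{thunique}
Let $g$ satisfy efficiency, additivity, symmetry among unions on each level and dependence on unions, and fix $N$. The following are equivalent.
\begin{itemize}
\item[(a)] For every convex game $(N,v)$ there is an $\mathcal{L}$ such that $g(N,v,\mathcal{L})$ is in the core.
\item[(b)] Every convex game $(N,v)$ has a stable level structure $\mathcal{L}$ such that $g(N,w,\mathcal{L})=LESD^2(N,w,\mathcal{L})$ for all games $(N,w)$.
\end{itemize}
If they hold, $g$ coincides with the LESD$^2$-value for all games and all binary level structures on $N$.
\end{theo}
\begin{proof}
Clearly (b) implies (a). Assume (a). By dependence on unions we may write $g(v,H)$, where $H$ is one of the finitely many hierarchies on $N$. Identify $a\in\mathbb{R}^N$ with the game $S\mapsto a(S)$. The map $\delta_H(a)=g(a,H)-a$ is additive, hence linear over $\mathbb{Q}$. Call $H$ regular if $\delta_H=0$. A vector space over $\mathbb{Q}$ is not a finite union of proper subspaces, so there is an $a$ with $\delta_H(a)\neq0$ for every $H$ that is not regular.

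Let $v$ be convex and let $p$ be a positive integer. By (a), applied to the convex game $v+pa$, there is an $H$ such that
$$g(v+pa,H)-pa=g(v,H)+p\,\delta_H(a)$$
is in the core of $v$. This core is bounded. For large $p$, therefore, $H$ is regular and $g(v,H)$ is in the core of $v$.

It remains to identify $g$ on a regular $H$. Let $w$ be any game, $x=g(w,H)$, and $D,D'$ distinct members of some $\lfloor C\rfloor$. Choose $b\in\mathbb{R}^N$ with $b(D)=w(D)$ and $b(D')=w(D')$. Since $g(w-b,H)=x-b$, Lemma~\ref{sib} gives
$$x(D)-w(D)=x(D')-w(D').$$
These equations and $x(N)=w(N)$ determine $x$ from the top of the hierarchy down. By (\ref{rec}) the LESD$^2$-value satisfies them, which proves (b). The last statement follows from (b) and Proposition~\ref{forced}.
\end{proof}

\section{Superadditive balanced games}\label{Sec:bal}

Without convexity a stable level structure need not exist. The next theorem determines what can be guaranteed.

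\begin{theo}\label{thhalf}
\begin{itemize}
\item[(a)] Let $(N,v)$ be superadditive and let $y$ be in its core. There is a binary level structure $\mathcal{L}$, computable from $y$ in polynomial time with $O(n^3)$ evaluations of $v$, such that
$$LESD^2_i(N,v,\mathcal{L})-v(i)\geq\tfrac12\big(y_i-v(i)\big)\quad\text{for all }i\in N.$$
In particular, $\mathcal{L}$ is $\frac12$-stable.
\item[(b)] For every $c>1/2$ there is a totally balanced game $(N,v)$ such that $g(N,v,\mathcal{L})$ is not $c$-stable for any $\mathcal{L}$ and any value $g$ that satisfies efficiency, symmetry among unions on each level and dependence on unions.
\end{itemize}
\end{theo}

For the game $u_N$, part (a) is the familiar fact that a positive probability vector $y$ admits a prefix code with lengths at most $1+\log_2(1/y_i)$; see Cover and Thomas (1991). In a general game surplus is also released at the intermediate unions, in amounts that depend on the tree, and it cannot be recovered from the players who receive it.

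We keep track of this as follows. Fix a target $z\in\mathbb{R}^N$. The \emph{need} of a block $C$ is
$$t(C)=\max_{i\in C}\frac{z_i-x^C_i}{\mu^C_i}.$$
It is the least amount that $C$ must receive from higher levels for all its members to reach their targets. We call $C$ \emph{self-sufficient} if $t(C)\leq0$. We have $t(\{i\})=z_i-v(i)$, and by (\ref{rec}) the merger $C$ of a family $Q$ satisfies
\begin{equation}\label{need}
t(C)=|Q|\max_{D\in Q}t(D)-\sigma(Q).
\end{equation}
The main step is the following lemma. Its proof splits a sorted list recursively, as in Fano's code.

\begin{lemma}\label{key}
Let $(N,v)$ be superadditive, let $D_1,\ldots,D_p$ be disjoint blocks with $p\geq2$, and let $a_j\geq\max\{0,2t(D_j)\}$ satisfy $\sum_ja_j\leq\sigma(\{D_1,\ldots,D_p\})$. Then some two or more of these blocks can be combined by bilateral mergers into a self-sufficient block.
\end{lemma}
\begin{proof}
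Number the blocks so that $a_1\geq\cdots\geq a_p$. For a non-empty interval $I$ of indices, put
$$r(I)=\sum_{j\in I}a_j-\sigma(\{D_j:j\in I\}).$$
Then $r([j,j])=a_j$ and, by superadditivity, adding an index $j$ to an interval raises $r$ by at most $a_j$. Since $r([1,p])\leq0\leq a_p$, there is a shortest interval $I_0=[e_0,f_0]$ with $e_0<f_0$ and $r(I_0)\leq a_{f_0}$. Thus
\begin{equation}\label{proper}
r([e,f])\geq a_f\quad\text{for every proper subinterval }[e,f]\text{ of }I_0.
\end{equation}
We claim that, for every $I=[e,f]\subseteq I_0$ with $e<f$, the blocks indexed by $I$ can be combined by bilateral mergers into a block of need at most $r(I)-a_f$. The case $I=I_0$ proves the lemma.

We use induction on $f-e$. For $e\leq j<f$, let $U_j=[e,j]$, $V_j=[j+1,f]$ and $\Delta_j=r(U_j)-r(V_j)$. By (\ref{proper}), both $r(U_j)$ and $r(V_j)$ are at least $a_f$. In particular $\Delta_{f-1}\geq0$, so there is a smallest $j$ with $\Delta_j\geq-a_f$. Put
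$$\theta=\tfrac12\big(r(U_j)+r(V_j)-a_f\big).$$
We check that each of $U_j$ and $V_j$ yields a block of need at most $\theta$.
\begin{itemize}
\item If $V_j=\{f\}$, then $t(D_f)\leq a_f/2\leq\theta$. Otherwise the induction hypothesis gives a block of need at most
$$r(V_j)-a_f=\theta-\tfrac12(\Delta_j+a_f)\leq\theta.$$
\item If $U_j=\{e\}$, then $t(D_e)\leq r(U_j)/2\leq\theta$. Otherwise $\Delta_j\leq\Delta_{j-1}+2a_j<2a_j-a_f$, and the induction hypothesis gives a block of need at most
$$r(U_j)-a_j=\theta+\tfrac12(\Delta_j+a_f)-a_j<\theta.$$
\end{itemize}
The merger of these two blocks has surplus $r(U_j)+r(V_j)-r(I)$. By (\ref{need}), its need is at most $2\theta-r(U_j)-r(V_j)+r(I)=r(I)-a_f$.
\end{proof}

\begin{lemma}\label{finish}
Let $(N,v)$ be superadditive and let $y$ be in its core. Suppose that $N$ is partitioned into blocks $D$ that satisfy
\begin{equation}\label{covered}
2t(D)\leq y(D)-v(D).
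\end{equation}
Then all these blocks can be combined by bilateral mergers into a self-sufficient block.
\end{lemma}
\begin{proof}
If there is only one block, (\ref{covered}) says that it is self-sufficient. Otherwise the numbers $y(D)-v(D)$ are non-negative and add up to the surplus of the partition, so Lemma~\ref{key} applies. The block that it produces is self-sufficient and hence satisfies (\ref{covered}). We conclude by induction on the number of blocks.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thhalf}.} (a) Take $z_i=(y_i+v(i))/2$. The singletons satisfy (\ref{covered}), so Lemma~\ref{finish} gives a binary hierarchy with $x^N\geq z$. It is $\frac12$-stable because $y(S)\geq v(S)$ for all $S$. The construction applies Lemma~\ref{key} at most $n-1$ times, and each application uses only the $O(n^2)$ numbers $r(I)$.

(b) Let $v(S)=1$ if $1\in S$ and $|S|\geq2$, and $v(S)=0$ otherwise. This game is totally balanced, since in any subgame the whole worth can be given to player 1. Suppose that $x=g(N,v,\mathcal{L})$ is $c$-stable, so that $x\geq0$. Let $C$ be the union with $\{1\}\in\lfloor C\rfloor$, and let $D$ be another member of $\lfloor C\rfloor$. Since $v(D)=0=v(1)$, Lemma~\ref{sib} gives $x_1=x(D)$, and hence $x_1\leq1/2$. Some $j\neq1$ has $x_j\leq(1-x_1)/(n-1)$. Therefore
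$$c\leq x_1+x_j\leq\frac12+\frac1{2(n-1)},$$
which fails for large $n$.\hfill$\square$

\section{The number of levels}\label{Sec:lev}

The structures built so far may have $n-2$ intermediate levels. We now show that an arbitrarily small concession on the fraction $1/2$ makes the number of levels almost, but not quite, bounded. For integers $m\geq2$ define
$$A_0(m)=m+1,\qquad A_{l+1}(m)=A_l^{(m)}(m),$$
where the superscript denotes iteration. Thus $A_1(m)=2m$ and $A_2(m)=m2^m$. Each $A_l$ is increasing and satisfies $A_l(m)>m$, so
\begin{equation}\label{ack}
A_l(m+1)\leq A_l(A_l(m))\leq A_{l+1}(m).
\end{equation}
The inverse Ackermann function is $\alpha(n)=\min\{l\geq0:A_l(2)\geq n\}$. It tends to infinity extremely slowly.

\begin{theo}\label{thlevels}
For every $c$ with $0<c<1/2$ there is a constant $K$ such that the following hold for all $n$.
\begin{itemize}
\item[(a)] For every superadditive game with $n$ players and every $y$ in its core, there is a level structure $\mathcal{L}$ with at most $\alpha(n)+K$ intermediate levels such that $LESD^2_i(N,v,\mathcal{L})-v(i)\geq c\,(y_i-v(i))$ for all $i\in N$. In particular, $\mathcal{L}$ is $c$-stable.
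\item[(b)] There is a totally balanced game with $n$ players in which every $c$-stable level structure has at least $\alpha(n)-K$ intermediate levels.
\end{itemize}
\end{theo}

We start with (a). Subtracting an additive game, we may assume that $v(i)=0$ for all $i$, so that $v\geq0$ and $y\geq0$. We take the target $z=cy$ and define the \emph{waste} of a block by
$$W(D)=t(D)+v(D)-c\,y(D).$$
For a family $Q$ of blocks, $W(Q)$ is the sum of their wastes. Singletons have no waste and, by (\ref{need}), the merger $C$ of $Q$ satisfies
\begin{equation}\label{waste}
W(C)=W(Q)+\sum_{D\in Q}\Big(\max_{D'\in Q}t(D')-t(D)\Big).
\end{equation}
So little is wasted when blocks of similar needs are merged. We exploit this with the linear grouping device of Fernandez de la Vega and Lueker (1981).

\begin{lemma}\label{pack}
Let $T\geq3$ be an integer, $h=\alpha(n)$, and $R\subseteq N$ with $y(R)=1$. Suppose that every block in $R$ of height at most $h$ has non-negative need. Then $R$ can be partitioned into at most $5\cdot2^T$ blocks of height at most $h$ whose total waste is at most $\eta_T=\sum_{j\geq T}j2^{-j}=(T+1)2^{1-T}$.
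\end{lemma}
\begin{proof}
We first describe the grouping step. Let $G$ be a family of disjoint blocks with needs in $[0,2^{-j}]$, and let $m<j$. Sort the blocks by need, cut the list into consecutive groups of $2^{j-m}$ blocks (the last may be smaller), and merge each group. By (\ref{need}), the blocks of the resulting family $G'$ have needs at most $2^{-m}$. The differences between the largest and the smallest need within the groups add up to at most $2^{-j}$. Hence, using (\ref{waste}),
\begin{equation}\label{group}
W(G')\leq W(G)+2^{-m},\qquad 2^{-m}|G'|\leq2^{-j}|G|+2^{-m}.
\end{equation}

Fewer than $2^T$ players of $R$ have $y_i>2^{-T}$, and we leave them as singletons. Put $J=A_h(T)-1$, so that $J\geq\max\{T,n-1\}$. The \emph{class} $j(i)$ of any other player of $R$ is the largest integer $j\in[T,J]$ with $y_i\leq2^{-j}$. For an interval $I$ of integers, let $R_I$ be the set of players whose class is in $I$, and let
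$$\nu(I)=\sum_{i\in R_I}2^{-j(i)},\qquad\eta(I)=\sum_{j\in I}j2^{-j}.$$
Since $2^{-j(i)}\leq2y_i+2^{-J}$ and $n\leq2^J$, we always have $\nu(I)\leq3$.

We claim that, if $0\leq l\leq h$ and $I=[m,m')$ with $T\leq m<m'\leq A_l(m)$, then $R_I$ has a partition $G$ into blocks of height at most $l$ and need at most $2^{-m}$ such that
$$W(G)\leq\eta(I),\qquad2^{-m}|G|\leq\nu(I)+\eta(I).$$
If $l=0$, then $I=\{m\}$ and the singletons will do. Let $l\geq1$. Since $m'\leq A_{l-1}^{(m)}(m+1)$, the interval $[m+1,m')$ splits into at most $m$ intervals $[j,j')$ with $j'\leq A_{l-1}(j)$. To each of them apply the induction hypothesis and then the grouping step, which is allowed because the needs are non-negative by assumption. Add the players of class $m$ as singletons. By (\ref{group}), the grouping steps add at most $m2^{-m}$ to each of the two bounds, and this is the term of $\eta(I)$ that has not yet been used. The claim follows.

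For $l=h$ and $I=[T,J+1)$ we obtain total waste at most $\eta_T\leq1$ and at most $4\cdot2^T$ blocks. Adding the singletons set aside earlier completes the proof.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thlevels}(a).} Let $\varepsilon=1/2-c$, choose $T\geq3$ with $\eta_T\leq\varepsilon^2/2$, and put $p=5\cdot2^T$ and $h=\alpha(n)$. We construct a self-sufficient block on $N$ of height at most $h+2p+1$, which proves (a) with $K=2p$.

Take a maximal family of disjoint self-sufficient blocks of height at most $h+p$, and merge it into a block $F$. If the family is empty, $F$ is omitted in what follows. By (\ref{need}), $F$ is self-sufficient, and its height is at most $h+p+1$. We are done if $F=N$. Otherwise every block in $R=N\setminus F$ of height at most $h+p$ has positive need. In particular $y(R)>0$, and we rescale $v$ and $y$ so that $y(R)=1$.

Partition $R$ into at most $p$ blocks as in Lemma~\ref{pack}. Call such a block \emph{good} if $W(D)\leq\varepsilon y(D)$, and \emph{bad} otherwise. A good block satisfies (\ref{covered}), because
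$$2t(D)=2W(D)+2c\,y(D)-2v(D)\leq y(D)-v(D).$$
So does $F$. If there are no bad blocks, we apply Lemma~\ref{finish}.

Otherwise, $y$ gives the bad blocks at most $\eta_T/\varepsilon\leq\varepsilon/2$ in total, and hence gives the good blocks at least $3/4$. The total need $\tau>0$ of the bad blocks satisfies $\tau\leq c\varepsilon/2+\eta_T\leq\varepsilon/4$. For each bad block $D$ choose the positive integer $s_D$ with
$$\frac{t(D)}{2\tau}\leq2^{-s_D}<\frac{t(D)}{\tau}.$$
Then $\sum_D2^{-s_D}<1$. By Kraft's theorem (Cover and Thomas, 1991), there is a binary tree whose leaves are $F$ and the bad blocks, with each bad block $D$ at depth at most $s_D$. Merging along this tree gives a block $F^*$, and (\ref{need}) yields $t(F^*)\leq\max_D2^{s_D}t(D)\leq2\tau\leq\varepsilon/2$.

Let $Q$ consist of $F^*$ and the good blocks; it is a partition of $N$ with at least two members. Put $a_{F^*}=\varepsilon$, and $a_D=2t(D)>0$ for good $D$. Since $v(F^*)\leq y(F^*)$,
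\begin{align*}
\sum_{D\in Q}\big(a_D+v(D)\big)&\leq\varepsilon+y(F^*)+\sum_{D\text{ good}}\big((1-2\varepsilon)y(D)+2W(D)\big)\\
&\leq v(N)+\varepsilon-\tfrac32\varepsilon+\varepsilon^2\leq v(N).
\end{align*}
Thus Lemma~\ref{key} combines some members of $Q$ into a self-sufficient block $B$. It must contain $F^*$, for otherwise it would be a block in $R$ of height at most $h+p$. So $B$ and the remaining good blocks form a partition of $N$ that satisfies (\ref{covered}), and we apply Lemma~\ref{finish}.

In both cases the final hierarchy is obtained by bilateral mergers from at most $p+1$ blocks of height at most $h+p+1$. Its height is at most $h+2p+1$.\hfill$\square$

\bigskip
For the lower bound we use players of geometrically decreasing importance, none of whom can belong to a union with too many direct subordinates until that union produces surplus. The counting is of the kind used for rapidly growing functions by Ketonen and Solovay (1981).

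\bigskip
\noindent\textit{Proof of Theorem \ref{thlevels}(b).} Choose an integer $\gamma$ with $2^\gamma\geq4/c$ and put $\varphi(a)=2^{a+\gamma}$. By enlarging $K$ we may assume that $n\geq\varphi(1)^2$. Let $m$ be the largest integer with $\varphi(m)^2\leq n$, and let $q=\varphi(m)$. The players are the elements of $P=\{1,\ldots,m\}$, the edges of a complete graph on $q$ vertices, and enough further players to reach $n$. This is possible because $m+q(q-1)/2\leq q^2$. A \emph{star} is the set of edges at one vertex, and a coalition is \emph{active} if it contains a star. Define
$$v(S)=\sum_{i\in S\cap P}2^{-i}\ \text{ if $S$ is active},\qquad v(S)=0\ \text{ otherwise}.$$
The game is totally balanced: in the subgame on an active coalition, give $2^{-i}$ to each of its members $i\in P$ and nothing to the others. Any two stars meet, so each level of a level structure has at most one active union.

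Let $\mathcal{L}$ be $c$-stable with $k$ intermediate levels, and let $x$ be its LESD$^2$-value. Then $x\geq0$ and $x(N)<1$. Each edge lies in two stars, so some star $Z$ has $x(Z)\leq2/q\leq c2^{-m-1}$. The stability condition for $Z\cup\{i\}$ gives $x_i\geq c2^{-i-1}$ for all $i\in P$.

For $i\in P$, let $\ell(i)$ be the first level $l$ at which $C_l(i)$ is active. The numerators in (\ref{lesd}) are non-negative, add up to at most $v(N)<1$, and vanish for $l<\ell(i)$. Hence $x_i\leq1/(d_1(i)\cdots d_{\ell(i)}(i))$, and
\begin{equation}\label{degree}
d_l(i)\leq2^{i+1}/c\quad\text{for }1\leq l\leq\ell(i).
\end{equation}
The \emph{leader} at level $l$ of a union $C\in\mathcal{C}_l$ is the smallest $i\in C\cap P$ with $\ell(i)\geq l$, if there is one. The \emph{rank} of $i\in P$ is the largest $l$ such that $i$ is the leader of $C_l(i)$ at level $l$. Ranks lie between $0$ and $k+1$. Below, $[a,b)$ is an interval of players with $1\leq a\leq b\leq m+1$.

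First we show that, if all ranks in $[a,b)$ are at most $l$ and exactly $s$ of them equal $l$, then $s+1\leq\varphi(a)$. These $s$ players lead distinct unions of level $l$, of which at most one is active. Let $i$ lead one that is not active. Then $\ell(i)\geq l+1$, so $C_{l+1}(i)$ has a leader $j\leq i$ at level $l+1$. The rank of $j$ exceeds $l$, so $j<a$. Thus $C_l(i)$ is one of the $d_{l+1}(j)$ members of $\mathcal{C}_l$ contained in $C_{l+1}(j)$, for some $j<a$ with $\ell(j)\geq l+1$. By (\ref{degree}),
$$s+1\leq2+\sum_{j<a}\frac{2^{j+1}}{c}\leq\frac{2^{a+2}}{c}\leq\varphi(a).$$

Next we show by induction on $l$ that, if all ranks in $[a,b)$ are smaller than $l$, then
\begin{equation}\label{grow}
\varphi(b+1)\leq A_{l+1}(\varphi(a)).
\end{equation}
If $l=0$, then $a=b$ and both sides equal $2\varphi(a)$. Assume the statement for $l$, and let all ranks in $[a,b)$ be at most $l$. The players $i_1<\cdots<i_s$ of rank $l$ leave $s+1$ intervals $[a,i_1),[i_1+1,i_2),\ldots,[i_s+1,b)$, possibly empty, to each of which (\ref{grow}) applies. Therefore
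$$\varphi(b+1)\leq A_{l+1}^{(s+1)}(\varphi(a))\leq A_{l+1}^{(\varphi(a))}(\varphi(a))=A_{l+2}(\varphi(a)),$$
which is the statement for $l+1$.

Applying (\ref{grow}) to all of $P$ with $l=k+2$ gives $\varphi(m+2)\leq A_{k+3}(\varphi(1))$. By the choice of $m$ and repeated use of (\ref{ack}),
$$n<\varphi(m+1)^2\leq A_2(\varphi(m+2))\leq A_{k+4}(\varphi(1))\leq A_{k+2+\varphi(1)}(2).$$
Hence $k\geq\alpha(n)-2-\varphi(1)$, and $\varphi(1)$ depends only on $c$.\hfill$\square$

\section{Concluding remarks}\label{Sec:con}

In convex games, equal splitting and the core are compatible once the players are grouped in the right way. Finding the grouping takes polynomial time. After that, the payoffs can be computed from the worths of at most $2n-1$ coalitions. In superadditive balanced games the guarantee drops to exactly one half. Balancedness cannot be dispensed with: the game on the edges of a complete graph with $q\geq3$ vertices, in which a coalition is worth $1$ if it contains a star and $0$ otherwise, is superadditive and has no $c$-stable vector at all for $c>2/q$.

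Three questions remain open. Cohesive structures may merge many unions at once, and we do not know whether every convex game has a stable binary structure. We also do not know how many levels are needed for the fraction $c=1/2$ itself. Finally, our structures are chosen by a planner, and it would be of interest to find a bargaining procedure in which the players form a stable one by themselves.

\section*{References}

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688.\newline
\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2024). On egalitarian values for cooperative games with level structures. arXiv:2401.16938.\newline
\noindent Besner M (2022). Values for level structures with polynomial-time algorithms, relevant coalition functions, and general considerations. Discrete Applied Mathematics 309, 85-109.\newline
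\noindent Chan C, Al-Bashabsheh A, Zhou Q (2017). Agglomerative info-clustering. arXiv:1701.04926.\newline
\noindent Cover TM, Thomas JA (1991). Elements of Information Theory. Wiley.\newline
\noindent Dinkelbach W (1967). On nonlinear fractional programming. Management Science 13, 492-498.\newline
\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.\newline
\noindent Dutta B, Ray D (1989). A concept of egalitarianism under participation constraints. Econometrica 57, 615-635.\newline
\noindent Fernandez de la Vega W, Lueker GS (1981). Bin packing can be solved within $1+\varepsilon$ in linear time. Combinatorica 1, 349-355.\newline
\noindent Hart S, Kurz M (1983). Endogenous formation of coalitions. Econometrica 51, 1047-1064.\newline
\noindent Heitzig J (2026). Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766.\newline
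\noindent Hu XF, Li DF (2021). The equal surplus division value for cooperative games with a level structure. Group Decision and Negotiation 30, 1315-1341.\newline
\noindent Ju Y, Borm P, Ruys P (2007). The consensus value: a new solution concept for cooperative games. Social Choice and Welfare 28, 685-703.\newline
\noindent Ketchpel S (1994). Forming coalitions in the face of uncertain rewards. In: Proceedings of the Twelfth National Conference on Artificial Intelligence, 414-419.\newline
\noindent Ketonen J, Solovay R (1981). Rapidly growing Ramsey functions. Annals of Mathematics 113, 267-314.\newline
\noindent Narayanan H (1991). The principal lattice of partitions of a submodular function. Linear Algebra and its Applications 144, 179-216.\newline
\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.\newline
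\noindent Schrijver A (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. Journal of Combinatorial Theory, Series B 80, 346-355.\newline
\noindent Shapley LS (1971). Cores of convex games. International Journal of Game Theory 1, 11-26.\newline
\noindent Tijs S, Branzei R, Moretti S, Norde H (2006). Obligation rules for minimum cost spanning tree situations and their monotonicity properties. European Journal of Operational Research 175, 121-134.\newline
\noindent Winter E (1989). A value for cooperative games with levels structure of cooperation. International Journal of Game Theory 18, 227-240.

\end{document}
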